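# Graphical Model Sketches When the Graph Is Chosen After the Stream

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graphical model sketch summarizes a stream of observations of $K$ high-cardinality variables, so that the maximum-likelihood probability of a point under a Bayesian network can be approximated later. The sketches of Kveton et al. need the graph before the stream begins. We determine the space required when the graph is part of the query. As in their work, we consider queries whose variable-parent configurations all have frequency at least $\Delta$. To answer each such query within a factor of $e$ with probability $3/4$, the space is of order $K^2/\Delta$ for trees, $K^{5/2}/\Delta$ for in-degree two, and $K^3/\Delta$ for every larger in-degree. The upper bounds count words and are attained in one pass. The lower bounds count bits. They hold for any data structure on worst-case data, once $K$ and $1/\Delta$ exceed a constant and the variables have at least $1/\Delta$ values. Thus the space that Kveton et al. spend on one tree suffices for all trees, and for that task it is optimal up to logarithmic factors. For fixed in-degree and sufficiently large cardinality, we also determine, up to logarithmic factors, the dependence on the accuracy and the cost of answering all queries simultaneously.

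## 1 Introduction

The structure of a graphical model is often settled after the data have been collected. An analyst of page views may first condition every variable on the country of the user, later on the campaign, and later still on both. If the stream has been replaced by a summary, that summary must support models that were unknown when it was built.

Kveton et al. [7] showed how to summarize a stream of points in $[M]^K$ for one Bayesian network $\mathcal G$ that is fixed in advance. Their best algorithm, GMFactorSketch, approximates the maximum-likelihood estimate (MLE) $\bar P_{\mathcal G}(x)$ within a constant factor with probability $1-\delta$. It uses $O(K^2\log(K/\delta)/\Delta)$ counters, where $\Delta$ is the smallest frequency of a variable-parent configuration in $x$. They also proved an $\Omega(1/\Delta)$ lower bound for two variables. We ask how much space is needed when $\mathcal G$ is revealed together with $x$. There are then about $K^{d+1}$ possible factors of in-degree $d$, and sketching each of them separately is expensive.

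We have three results. First, we give a one-pass algorithm, GMResidualSketch, whose space grows with the square root of the number of possible factors. For trees it uses $O(K^2\log(1/\delta)/\Delta)$ words, which is within the bound of [7] for a single known tree. Second, we prove that the better of this algorithm and uniform sampling is optimal in one pass, up to the word size. This holds on worst-case streams for every fixed in-degree, when $K$, $1/\Delta$ and $M$ are large enough. At constant accuracy, even unlimited access to the data does not help. Third, under the same conditions, we give nearly matching bounds for sketches that are correct on all graphs simultaneously. Such a guarantee allows the graph to be chosen by inspecting the sketch.

GMFactorSketch was proposed by Matusevych et al. [11] and analyzed in [7]. Zhang et al. [15] maintain the MLE of a known graph over a distributed stream, and save a factor of $\sqrt K$ by using independent unbiased counters. McGregor and Vu [12] test and select networks in streams. Kveton et al. [8] and Cormode et al. [3] study frequency problems on a set of variables that is chosen after the stream.

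The closest lower bounds are those of Liberty et al. [10], who show that sampling is essentially optimal for single itemset frequencies in binary data, unless it is cheaper to store all answers. Our offline bound for simultaneous queries parallels theirs. Their bound for three-item frequencies, at error about $1/K$, also anticipates our exponent $3$. For products of frequencies, however, a third method can win. At in-degree two, sampling and storing all frequent configurations both cost $K^3/\Delta$, while the optimum is $K^{5/2}/\Delta$.

Several of our tools have precedents. Subtracting a coarse approximation before applying a random projection is used in skimmed sketches [5] and Hutch++ [13]. Correcting a pilot estimate to first order is the one-step method of statistics [14]. Reconstruction from Hadamard queries and from marginals comes from the privacy literature [4, 6]. Making a rare item frequent at the end of a stream is standard in lower bounds for heavy hitters [1].

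We write $[K]=\{1,\dots,K\}$, and $x_S$ for the restriction of $x$ to $S\subseteq[K]$. All norms are Euclidean. The in-degree bound $d\ge1$ is fixed, and hidden constants may depend on it.

## 2 Background

We use one standard sketch and the closed form of the MLE.

### 2.1 Count Sketch

The count sketch [2] is a random linear map $C$ into $\mathbb R^m$. Let $h$ be a pairwise independent hash of the coordinates to $[m]$. Let $\xi$ be a four-wise independent hash of the coordinates to $\{\pm1\}$, independent of $h$. Then
$$(Cv)_j=\sum_{c:\,h(c)=j}\xi(c)\,v_c .$$
We need the following well-known property; see [9, Lemma 3].

**Theorem 1.** *For any fixed vectors $v$ and $w$,*
$$\mathbb E\big(\langle Cv,Cw\rangle-\langle v,w\rangle\big)^2\le 2\|v\|^2\|w\|^2/m .$$

### 2.2 Bayesian Networks

Let $x^{(1)},\dots,x^{(n)}\in[M]^K$ be the stream. Let $\tilde P(x_S)$ be the fraction of observations that agree with $x$ on $S$, so that $\tilde P(x_\emptyset)=1$. In a directed acyclic graph $\mathcal G$ on $[K]$, let $\mathsf{pa}(k)$ be the set of parents of $k$, and let $\mathsf{fa}(k)=\mathsf{pa}(k)\cup\{k\}$ be its family. The MLE and the hardness parameter of [7] are
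$$\bar P_{\mathcal G}(x)=\prod_{k=1}^K\frac{\tilde P(x_{\mathsf{fa}(k)})}{\tilde P(x_{\mathsf{pa}(k)})},\qquad \Delta_{\mathcal G}(x)=\min_{k\in[K]}\tilde P(x_{\mathsf{fa}(k)}).$$

## 3 Model

A sketch is given $d$, an accuracy $\varepsilon\in(0,1]$, and a threshold $\Delta\in(0,1]$. It summarizes an arbitrary stream and then receives a query $(\mathcal G,x)$. The query is *admissible* if $\mathcal G$ has in-degree at most $d$ and $\Delta_{\mathcal G}(x)\ge\Delta$. The answer is a real number $\hat\Lambda$, and it is *accurate* if
$$|\hat\Lambda-\ln\bar P_{\mathcal G}(x)|\le\varepsilon .$$
Thus $\varepsilon=1$ asks for the probability within a factor of $e$. We consider two guarantees.

- **For-each.** For every stream and admissible query, the answer is accurate with probability at least $3/4$. This is the type of guarantee proved in [7].
- **For-all.** For every stream, with probability at least $3/4$, the answers to all admissible queries are accurate.

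The median of $O(\log(1/\delta))$ independent copies raises $3/4$ to $1-\delta$.

A *one-pass* sketch reads the stream once, and its space is the most memory that it holds at any time. An *offline* sketch is built with unlimited access to the data, and only its final size is counted. Offline lower bounds therefore also cover multiple passes and random arrival order.

We state upper bounds in words of $O(\log(nMK/(\varepsilon\Delta)))$ bits. We state lower bounds in bits, and they hold even if randomness is stored for free.

## 4 Summary of Main Results

The space complexity is $1/\Delta$ times the following.

| | For-each | For-all |
|---|---|---|
| One pass | $\min\{K^{(d+3)/2}/\varepsilon,\ K^3/\varepsilon^2\}$ | $\min\{K^{(d+4)/2}/\varepsilon,\ K^3/\varepsilon^2\}$ |
| Offline | $\min\{K^{d+1},\ K^{(d+3)/2}/\varepsilon,\ K^3/\varepsilon^2\}$ | $\min\{K^{d+1},\ K^3/\varepsilon^2\}$ |

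Each entry is an upper bound in words, with an additional factor of $O(\log(K/\Delta))$ in the for-all column (Theorems 2–4). Each entry is also a lower bound in bits (Theorems 5 and 6), provided that
$$K>2^{11}(d+1),\qquad \Delta\le2^{-d-3},\qquad M\ge\begin{cases}1/\Delta&\text{offline},\\ K/(\varepsilon\Delta)&\text{in one pass}.\end{cases}\tag{1}$$
The hard streams have length polynomial in $K/(\varepsilon\Delta)$.

At $\varepsilon=1$, the exponents of $K$ are as follows.

| | $d=1$ | $d=2$ | fixed $d\ge3$ |
|---|---|---|---|
| For-each, one pass or offline | $2$ | $5/2$ | $3$ |
| For-all, offline | $2$ | $3$ | $3$ |
| For-all, one pass | $5/2$ | $3$ | $3$ |

The lower bounds for $d=1$ use only spanning trees. The for-each exponent remains $3$ when the in-degree is unrestricted, because Theorem 2 does not depend on $d$.

## 5 Algorithms and Analysis

A *candidate* is a pair $(k,S)$ with $S\subseteq[K]\setminus\{k\}$ and $|S|\le d$. There are at most $R=K^{d+1}$ candidates. Each has a *numerator table* over the variables $S\cup\{k\}$ and a *denominator table* over $S$. Tables of different candidates count as different, even when their variables coincide.

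A *cell* is a table together with an assignment to its variables. Let $\phi(y)$ be the $0/1$ vector of the cells with which an observation $y$ agrees. Then $\|\phi(y)\|^2\le2R$. The vector of cell frequencies is
$$f=\frac1n\sum_{t=1}^n\phi(x^{(t)}).$$

A *$q$-product* consists of $q$ distinct candidates and a point $x$. Let $I$ be the set of the $2q$ cells in their tables with which $x$ agrees. Let $\sigma_c=1$ for numerator cells and $\sigma_c=-1$ for denominator cells. The product is *admissible* if $f_c\ge\Delta$ for all $c\in I$, and its value is
$$\Lambda=\sum_{c\in I}\sigma_c\ln f_c .$$
An admissible query is an admissible $K$-product with $\Lambda=\ln\bar P_{\mathcal G}(x)$.

### 5.1 Algorithm GMSample

Our baseline keeps $s$ independent uniform samples $y^{(1)},\dots,y^{(s)}$ from the stream. At time $t$, each sample is replaced by $x^{(t)}$ with probability $1/t$. Let
$$g=\frac1s\sum_{j=1}^s\phi(y^{(j)}).$$
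GMSample answers $\sum_{c\in I}\sigma_c\ln g_c$, or $0$ if some $g_c$ with $c\in I$ is zero. The vector $g$ is represented by the samples, so the space is $O(Ks)$.

**Theorem 2.** *Let $\eta\in(0,1]$ and $s\ge256q^2/(\eta^2\Delta)$. Then GMSample estimates any admissible $q$-product within $\eta$ with probability at least $3/4$. In particular, it gives a one-pass for-each sketch of $O(K^3/(\varepsilon^2\Delta))$ words, with a constant that does not depend on $d$.*

*Proof.* See Appendix A.1. We add up the relative errors of the cells and apply Markov's inequality. ∎

### 5.2 Algorithm GMResidualSketch

The errors of GMSample can all point in the same direction, because one sample serves all factors. Our second algorithm also keeps a count sketch of $f$. By linearity, it can then form a count sketch of the sampling error $f-g$, which it uses to correct the answer.

> **Algorithm 1: GMResidualSketch**
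>
> **State:** the $s$ samples of GMSample, the length $n$, and $m$ integer counters that hold $nCf$.
>
> **Update with $x^{(t)}$:** update the samples and add $C\phi(x^{(t)})$ to the counters.
>
> **After the stream:** compute $Cg$ from the samples and set $v=Cf-Cg$.
>
> **Query:** if $g_c=0$ for some $c\in I$, return $0$. Otherwise return
> $$\hat\Lambda=\sum_{c\in I}\sigma_c\left(\ln g_c+\frac{\xi(c)\,v_{h(c)}}{g_c}\right).$$

The hash functions are independent of the samples. There are at most $2RM^{d+1}$ cells, so the hash functions take $O(1)$ words when $m$ is a power of two. The space is $O(Ks+m)$, and an update touches $O(R)$ counters.

**Theorem 3.** *Let $\eta\in(0,1]$, and suppose that*
$$s\ge\frac{96q}{\eta\Delta},\qquad sm\ge\frac{2\cdot96^2\,qR}{\eta^2\Delta^2}.\tag{2}$$
*Then GMResidualSketch estimates any admissible $q$-product within $\eta$ with probability at least $3/4$. In particular, it gives a one-pass for-each sketch of $O(K^{(d+3)/2}/(\varepsilon\Delta))$ words.*

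*Proof.* See Appendix A.2. The residual $f-g$ has expected squared norm $O(R/s)$, and the count sketch divides the resulting variance by $m$. The correction removes the first-order sampling error, so only its square remains. ∎

The variance depends on the product $sm$, while the space depends on the sum $Ks+m$. Balancing the two terms of the sum produces the square root of $R$.

### 5.3 Algorithm GMMedianSketch

For the for-all guarantee, we estimate each factor on its own. GMMedianSketch runs $O(\log(K/\Delta))$ independent copies of GMSample or GMResidualSketch, whichever is smaller, with $q=1$ and $\eta=\varepsilon/K$. It takes the median estimate of the logarithm of each factor and adds the $K$ medians.

**Theorem 4.** *GMMedianSketch is a one-pass for-all sketch of*
$$O\!\left(\min\left\{\frac{K^{(d+4)/2}}{\varepsilon},\frac{K^3}{\varepsilon^2}\right\}\frac{\log(K/\Delta)}{\Delta}\right)$$
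*words. Offline, $O(K^{d+1}/\Delta)$ words suffice to answer all admissible queries exactly.*

*Proof.* See Appendix A.3. Both claims rest on the fact that a table has at most $1/\Delta$ cells of frequency at least $\Delta$. ∎

### 5.4 Lower Bound

One family of streams gives all four lower bounds. It hides a random sign vector $z$ in the data, in such a way that each selected conditional probability reveals one Hadamard coefficient of $z$. The query graph selects the coefficients.

**Parameters.** Assume (1). Let $\kappa$ be the largest power of two with $(d+1)\kappa<K$, and define
$$U=\frac{\kappa}{1024\,\varepsilon},\qquad L_0=\left\lfloor\frac{2^{-d-3}}{\Delta}\right\rfloor .$$
Then $\kappa=\Theta(K)$, $U\ge2$, and $L_0=\Theta(1/\Delta)$.

We will choose powers of two $r_0,\dots,r_{d-1}\le\kappa$ and an integer $1\le\nu\le U$. Offline, we always take $\nu=1$. Let
$$r=r_0,\qquad W=r_1\cdots r_{d-1},\qquad N=rW,\qquad \gamma=\frac1{32\nu},\qquad L=\nu L_0,$$
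where $W=1$ if $d=1$. Let $T=[r_0]\times\dots\times[r_{d-1}]$, and let $H_j$ be a $\pm1$ Hadamard matrix of order $r_j$. For $a,\tau\in T$, define $\chi_a(\tau)=\prod_{j=0}^{d-1}H_j(a_j,\tau_j)$.

The hidden vector $z$ has one sign $z_{\ell,i}(\tau)$ for each $\ell\in[L]$, $i\in[\kappa]$ and $\tau\in T$. Its dimension is
$$D=L_0\,\kappa\,\nu N .\tag{3}$$
Let $e_{\ell,i,a}\in\mathbb R^D$ equal $\chi_a(\tau)/\sqrt N$ in the coordinates $(\ell,i,\tau)$, and zero elsewhere. These vectors form an orthonormal basis. We write
$$\hat z_{\ell,i}(a)=\frac{\langle e_{\ell,i,a},z\rangle}{\sqrt N}=\frac1N\sum_{\tau\in T}\chi_a(\tau)z_{\ell,i}(\tau)\in[-1,1].$$

**Variables.** We form $d+1$ groups.

- Group $0$ has $\kappa$ *children*, divided into $r$ equal *classes* that are numbered by $[r]$.
- Group $j$, for $1\le j<d$, has the variables $A_{j,p}$ with $p\in[r_j]$.
- Group $d$ has the variables $Z_i$ with $i\in[\kappa]$.

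At least one variable is left ungrouped, and we call one such variable the *root*.

A value consists of a label in $[L]$ and a sign. This is possible because $2L\le M$ by (1). In an observation of *block* $\ell$, all variables have label $\ell$, and all ungrouped variables have sign $+1$.

**Observations.** The *signal* of block $\ell$ ranges over all $\tau\in T$ and all $\beta\in\{\pm1\}^{d+1}$ with $\beta_0\cdots\beta_d=1$. For each such pair, it contains two copies of the observation in which

- every child of class $\alpha$ has sign $\beta_0H_0(\alpha,\tau_0)$,
- $A_{j,p}$ has sign $\beta_jH_j(p,\tau_j)$,
- $Z_i$ has sign $\beta_d\,z_{\ell,i}(\tau)$.

The *padding* of block $\ell$ ranges over all $\beta\in\{\pm1\}^{d+1}$. For each $\beta$, it contains $(1/\gamma-1)N$ copies of the observation in which all variables of group $j$ have sign $\beta_j$. The padding does not depend on $z$, and the signal makes up a $\gamma$ fraction of a padded block.

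The offline data consist of all $L$ padded blocks. The one-pass stream consists of the signals of all blocks, followed by the padding of the one block $\ell$ that will be queried. Let $\pi$ be the fraction of observations in the queried block. Then $\pi=1/L_0$ offline and $\pi\ge1/(1+\gamma L)$ in one pass. In both cases, $\pi\ge1/(2L_0)$.

**Queries.** A *probe* of block $\ell$ chooses, for each class $\alpha\in[r]$, a triple
$$(i_\alpha,a^\alpha,\omega_\alpha)\in[\kappa]\times T\times\{\pm1\}\qquad\text{with }a^\alpha_0=\alpha .$$
In the graph $\mathcal G$, each child of class $\alpha$ has the $d$ parents $A_{1,a^\alpha_1},\dots,A_{d-1,a^\alpha_{d-1}},Z_{i_\alpha}$. The root has no parent, and it is the only parent of all remaining variables. For $d=1$, this graph is a spanning tree.

The point $x$ has label $\ell$ everywhere. Its sign is $\omega_\alpha$ on the children of class $\alpha$, and $+1$ on all other variables. By Lemma 1 in Appendix B, every probe is admissible and
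$$\ln\bar P_{\mathcal G}(x)=\Lambda_0+\frac\kappa r\sum_{\alpha=1}^r\ln\big(1+\gamma\,\omega_\alpha\,\hat z_{\ell,i_\alpha}(a^\alpha)\big),\tag{4}$$
where $\Lambda_0$ depends only on the parameters.

A sketch of $b$ bits now yields a $b$-bit *message* about $z$ that does not depend on $\ell$. Offline, the message is the sketch itself. In one pass, it is the memory after the signals, and the receiver appends the padding of block $\ell$. In both cases, the receiver can choose a block and probe it.

Lemma 2 in Appendix B turns this into a lower bound. It says that a message must have $\Omega(D)$ bits if it predicts $\langle u,z\rangle$ well for a random isotropic vector $u$.

**Theorem 5.** *Assume (1). Every one-pass for-each sketch uses*
$$\Omega\big(\min\{K^{(d+3)/2}/\varepsilon,\ K^3/\varepsilon^2\}/\Delta\big)$$
*bits. Every offline for-each sketch uses*
$$\Omega\big(\min\{K^{d+1},\ K^{(d+3)/2}/\varepsilon,\ K^3/\varepsilon^2\}/\Delta\big)$$
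*bits.*

*Proof.* Suppose that the parameters satisfy
$$\nu r\sqrt W\le U.\tag{5}$$
Let $z$ be uniform. Let $Q$ be a random probe in which $\ell$ and the $r$ triples are independent and uniform. Define
$$u=\frac{\gamma\kappa}{r\sqrt N}\sum_{\alpha=1}^r\omega_\alpha\,e_{\ell,i_\alpha,a^\alpha}.$$
The basis vectors in this sum are distinct, so $\|u\|=\lambda$, where $\lambda=\gamma\kappa/(r\sqrt W)$. By (5), $\lambda\ge32\varepsilon$. Each basis vector is selected with probability $r/D$, and the independent signs cancel the cross terms. Hence $\mathbb E\,uu^{\mathsf T}=(\lambda^2/D)\,\mathrm{Id}$.

The receiver asks $Q$ and outputs $\hat X=\hat\Lambda-\Lambda_0$. Let $\mathcal E$ be the event that the answer is accurate. The pair $(z,Q)$ fixes the data and the query, so $\Pr(\mathcal E\mid z,Q)\ge3/4$. Since $|\ln(1+y)-y|\le y^2$ for $|y|\le1/2$, equation (4) implies that, on $\mathcal E$,
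$$|\hat X-\langle u,z\rangle|\le\varepsilon+\frac{\gamma^2\kappa}{r}\sum_{\alpha=1}^r\hat z_{\ell,i_\alpha}(a^\alpha)^2 .$$
Each squared coefficient has mean $1/N$. The right-hand side therefore has mean
$$\varepsilon+\frac{\gamma^2\kappa}N=\varepsilon+\frac{\gamma\lambda}{\sqrt W}\le\frac\lambda{16}.$$
By Lemma 2 and (3), $b\ge L_0\kappa\,\nu rW/68$.

It remains to choose the parameters. Let $W$ be the largest power of two that is at most $\min\{\kappa^{d-1},U^2\}$, and factor it into $r_1,\dots,r_{d-1}\le\kappa$.

In one pass, take $r=1$ and $\nu=\lfloor U/\sqrt W\rfloor$. Then (5) holds, and
$$\nu rW\ge\tfrac12U\sqrt W=\Omega\big(\min\{U\kappa^{(d-1)/2},\,U^2\}\big).$$
Offline, take $\nu=1$ and let $r$ be the largest power of two that is at most $\min\{\kappa,U/\sqrt W\}$. Then (5) holds, and
$$\nu rW\ge\tfrac12\min\{\kappa W,\,U\sqrt W\}=\Omega\big(\min\{\kappa^d,\,U\kappa^{(d-1)/2},\,U^2\}\big).$$
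Both claims follow, because $L_0\kappa=\Theta(K/\Delta)$ and $U=\Theta(K/\varepsilon)$. ∎

The offline choice of $r$ balances two effects. More classes make more coefficients addressable, while larger classes amplify each coefficient. For $d=2$ and constant $\varepsilon$, the balance is at $\Theta(\sqrt K)$ classes of $\Theta(\sqrt K)$ identical children. This explains the exponent $5/2$.

**Theorem 6.** *Assume (1). Every one-pass for-all sketch uses*
$$\Omega\big(\min\{K^{(d+4)/2}/\varepsilon,\ K^3/\varepsilon^2\}/\Delta\big)$$
*bits. Every offline for-all sketch uses $\Omega(\min\{K^{d+1},K^3/\varepsilon^2\}/\Delta)$ bits.*

*Proof.* Let $N$ be the largest power of two that is at most $\min\{\kappa^d,U^2/4\}$, and factor it into $r_0,\dots,r_{d-1}\le\kappa$. Take $\nu=1$ offline and $\nu=\lfloor U/(2\sqrt N)\rfloor$ in one pass. In both cases, $\nu\sqrt N\le U/2$.

Let $z$ and $Q=(\ell,i,a)$ be uniform and independent, and let $u=e_{\ell,i,a}/\sqrt N$. Then $\|u\|=\lambda=1/\sqrt N$, $\mathbb E\,uu^{\mathsf T}=(\lambda^2/D)\,\mathrm{Id}$, and $\langle u,z\rangle=\hat z_{\ell,i}(a)$.

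The receiver asks all probes of block $\ell$. It finds the first $z'\in\{\pm1\}^D$ for which the right-hand side of (4) is within $\varepsilon$ of every answer, and outputs $\hat X=\hat z'_{\ell,i}(a)$. If there is no such $z'$, it outputs $0$.

Let $\mathcal E$ be the event that all answers are accurate. Then $\Pr(\mathcal E\mid z,Q)\ge3/4$, and $z'$ exists on $\mathcal E$. Neither $\mathcal E$ nor $z'$ depends on $(i,a)$. On $\mathcal E$, define
$$\mu_\alpha=\max_{i',\,a':\ a'_0=\alpha}\big|\hat z_{\ell,i'}(a')-\hat z'_{\ell,i'}(a')\big| .$$
Consider the probe that selects a maximizer in each class, with $\omega_\alpha$ equal to the sign of the difference. Its values (4) under $z$ and $z'$ differ by at most $2\varepsilon$. The derivative of $\ln(1+\gamma y)$ is at least $\gamma/2$ on $[-1,1]$, so they differ by at least $\frac{\gamma\kappa}{2r}\sum_\alpha\mu_\alpha$. Therefore
$$\frac1r\sum_{\alpha=1}^r\mu_\alpha\le\frac{4\varepsilon}{\gamma\kappa}=\frac{\nu}{8U}\le\frac\lambda{16}.$$
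Since $a_0$ is uniform, the left-hand side bounds the average of $|\hat X-\langle u,z\rangle|$ over $(i,a)$. By Lemma 2 and (3), $b\ge L_0\kappa\,\nu N/68$.

Offline, $\nu N=\Omega(\min\{\kappa^d,U^2\})$. In one pass, $\nu N\ge U\sqrt N/4=\Omega(\min\{U\kappa^{d/2},U^2\})$. Multiplying by $L_0\kappa$ proves both claims. ∎

## 6 Comparison with GMFactorSketch and Sampling

GMFactorSketch can support an unknown graph by keeping tables for every candidate. The following are the resulting space bounds in words, for the for-each guarantee at constant accuracy.

| Method | Trees | In-degree two |
|---|---|---|
| GMFactorSketch on all candidates | $K^3\log K/\Delta$ | $K^4\log K/\Delta$ |
| GMSample | $K^3/\Delta$ | $K^3/\Delta$ |
| All frequent cells (offline) | $K^2/\Delta$ | $K^3/\Delta$ |
| GMResidualSketch | $K^2/\Delta$ | $K^{5/2}/\Delta$ |

One could try to improve the first row with the sketches of [9] and the variance argument of [15]. Even the full saving of $\sqrt K$ would leave the exponents at $5/2$ and $7/2$.

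The exponent in the second row is not an artifact of our analysis. Let half of the observations be $(1,1,\dots,1)$ and half be $(1,2,\dots,2)$. Query the first point under the star centered at the first variable. Let $B$ be the number of samples equal to that point, which is binomial with parameters $s$ and $1/2$. The error of GMSample is $(K-1)\ln(2B/s)$, so an accurate answer requires $B$ to lie in an interval of length $O(s/K)$. No value of $B$ has probability above $\min\{1/2,s^{-1/2}\}$. Success with probability $3/4$ therefore requires $s=\Omega(K^2)$ samples of $K$ values each.

The cost of not knowing the graph shows up in the update time. For trees, GMResidualSketch updates $O(K^2)$ counters per observation, while GMFactorSketch with a known tree updates $O(K\log K)$.

## 7 Conclusions

For fixed in-degree and under (1), we have determined up to logarithmic factors the space of a graphical model sketch whose graph is chosen after the stream. At constant accuracy and with the for-each guarantee, all trees are supported in $O(K^2/\Delta)$ words. A second parent costs a further factor of $\sqrt K$. A third parent costs another $\sqrt K$, and from then on uniform sampling is optimal up to the word size.

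Our lower bounds use the freedom to choose the graph, so they do not apply to a graph that is known in advance. They also use worst-case data. We leave open how much can be saved when the data are promised to factor according to the queried graph. We have not optimized the constants or evaluated the algorithms experimentally.

## A Proofs of Main Theorems

For $c\in I$, let $\rho_c=g_c/f_c-1$. The count $sg_c$ is binomial with mean $sf_c$, so
$$\mathbb E\rho_c^2\le\frac1{sf_c}\le\frac1{s\Delta}.\tag{6}$$

### A.1 Proof of Theorem 2

By (6),
$$\mathbb E\sum_{c\in I}|\rho_c|\le\frac{2q}{\sqrt{s\Delta}}\le\frac\eta8 .$$
By Markov's inequality, the sum is at most $\eta/2$ with probability at least $3/4$. On this event every $|\rho_c|\le1/2$, so $|\ln(1+\rho_c)|\le2|\rho_c|$. The error $|\sum_c\sigma_c\ln(1+\rho_c)|$ is then at most $\eta$. The space bound follows by taking $q=K$ and $\eta=\varepsilon$. ∎

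### A.2 Proof of Theorem 3

By (2) and (6), $\mathbb E\sum_{c\in I}\rho_c^2\le2q/(s\Delta)\le\eta/48$. The vector $g$ is the average of $s$ independent vectors with mean $f$ and squared norm at most $2R$, so $\mathbb E\|f-g\|^2\le2R/s$. By Markov's inequality, each of the inequalities
$$\sum_{c\in I}\rho_c^2\le\frac\eta4,\qquad\|f-g\|^2\le\frac{24R}{s}\tag{7}$$
fails with probability at most $1/12$.

Fix a sample that satisfies (7). Then $g_c\ge f_c/2\ge\Delta/2$ for all $c\in I$. Let $w_c=\sigma_c/g_c$ for $c\in I$, and $w_c=0$ otherwise. The $2q$ cells in $I$ are distinct, so $\|w\|^2\le8q/\Delta^2$.

The correction in Algorithm 1 equals $\langle Cw,C(f-g)\rangle$. Hence $\hat\Lambda-\Lambda=E_1+E_2$, where
$$E_1=\sum_{c\in I}\sigma_c\left(\ln g_c+\frac{f_c-g_c}{g_c}-\ln f_c\right),\qquad E_2=\langle Cw,C(f-g)\rangle-\langle w,f-g\rangle .$$

By Taylor's theorem, the expression in parentheses equals $(f_c-g_c)^2/(2\theta_c^2)$ for some $\theta_c$ between $f_c$ and $g_c$. Since $\theta_c\ge f_c/2$, it lies in $[0,2\rho_c^2]$. So $|E_1|\le\eta/2$ by (7).

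The map $C$ is independent of the sample. By Theorem 1 and (2),
$$\mathbb E\,E_2^2\le\frac2m\cdot\frac{8q}{\Delta^2}\cdot\frac{24R}s\le\frac{\eta^2}{48}.$$
Thus $|E_2|>\eta/2$ with probability at most $1/12$. The three failure probabilities add up to at most $1/4$.

For the space bound, take $q=K$, $\eta=\varepsilon$, and $s=\lceil96\sqrt R/(\varepsilon\Delta)\rceil$. Let $m$ be the smallest power of two that is at least $2Ks$. Since $\sqrt R\ge K$, both conditions in (2) hold. The space is $O(Ks)=O(K^{(d+3)/2}/(\varepsilon\Delta))$. ∎

### A.3 Proof of Theorem 4

Let $q=1$ and $\eta=\varepsilon/K$. By Theorem 2, one copy of GMSample needs $O(K^3/(\varepsilon^2\Delta))$ words. For GMResidualSketch, the conditions in (2) hold with $s=\lceil96\sqrt{KR}/(\varepsilon\Delta)\rceil$ and $m\ge2Ks$. One copy therefore needs $O(K^{(d+4)/2}/(\varepsilon\Delta))$ words.

An admissible $1$-product is determined by its numerator cell. The frequencies in each table sum to one, so there are at most $R/\Delta$ such products. Take an odd number $J\ge8\ln(4R/\Delta)$ of copies. By Hoeffding's inequality, the median for a fixed product errs by more than $\eta$ with probability at most $e^{-J/8}\le\Delta/(4R)$. By the union bound, all medians are within $\eta$ with probability at least $3/4$. On this event, every admissible query has error at most $K\eta=\varepsilon$.

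Offline, we store the name and count of each cell with $f_c\ge\Delta$. There are at most $2R/\Delta$ such cells, and admissible queries use no others. ∎

## B Technical Lemmas

**Lemma 1.** *In the construction of Section 5.4, every probe of a padded block is admissible. It satisfies (4) with $\Lambda_0=\ln\pi-K'\ln2$, where $K'$ is the number of grouped variables.*

*Proof.* Only the observations of block $\ell$ agree with $x$ on any variable. Fix a child whose class has the triple $(i,a,\omega)$. Its family has one variable from each group.

Consider the signal with $\tau$ fixed. The signs of the family are uniform over the $2^d$ patterns whose product is $\chi_a(\tau)z_{\ell,i}(\tau)$. In particular, the signs of the $d$ parents are uniform. Averaging over $\tau$, the pattern $(\omega,+1,\dots,+1)$ has frequency $2^{-d-1}(1+\omega\hat z_{\ell,i}(a))$ in the signal. In the padding, all $2^{d+1}$ patterns are equally frequent. Therefore, for this child $k$,
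$$\tilde P(x_{\mathsf{fa}(k)})=\pi\,2^{-d-1}\big(1+\gamma\omega\hat z_{\ell,i}(a)\big),\qquad\tilde P(x_{\mathsf{pa}(k)})=\pi\,2^{-d}.$$

Each $A_{j,p}$ and each $Z_i$ has a uniform sign in the block, so its family has frequency $\pi/2$ and its factor is $1/2$. The family of an ungrouped variable has frequency $\pi$. Its factor is $\pi$ for the root and $1$ otherwise. Multiplying all factors gives (4).

Every family has frequency at least $\pi2^{-d-2}\ge2^{-d-3}/L_0\ge\Delta$. The graph is acyclic and has in-degree at most $d$. So the probe is admissible. ∎

**Lemma 2.** *Let $z$ be uniform on $\{\pm1\}^D$. Let $z$, a random variable $Q$, and a string of coins be mutually independent. Let $u\in\mathbb R^D$ be a function of $Q$ with $\|u\|=\lambda>0$ and $\mathbb E\,uu^{\mathsf T}=(\lambda^2/D)\,\mathrm{Id}$. Let $\Pi$ be a $b$-bit function of $z$ and the coins, and let $\hat X$ be a function of $\Pi$, $Q$ and the coins. Suppose that some event $\mathcal E$ satisfies*
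$$\Pr(\mathcal E\mid z,Q)\ge\frac34\quad\text{for all }z,Q,\qquad\mathbb E\big[\mathbf 1_{\mathcal E}\,|\hat X-\langle u,z\rangle|\big]\le\frac\lambda{16}.$$
*Then $b\ge D/68$.*

*Proof.* Let $X=\langle u,z\rangle$. Let $\psi=1$ if $\hat X\ge0$, and $\psi=-1$ otherwise. We bound $\mathbb E[\psi X]$ from both sides.

For the lower bound, note that $\mathbb EX^2=\lambda^2$ and $\mathbb EX^4\le3\lambda^4$. Hölder's inequality gives $\mathbb EX^2\le(\mathbb E|X|)^{2/3}(\mathbb EX^4)^{1/3}$, and so $\mathbb E|X|\ge\lambda/\sqrt3$.

If $\psi X<0$, then $|\hat X-X|\ge|X|$. Hence $\psi X\ge|X|-2|\hat X-X|$ always holds. We use this inequality on $\mathcal E$, and $\psi X\ge-|X|$ outside $\mathcal E$. This gives
$$\mathbb E[\psi X]\ge\frac12\,\mathbb E|X|-\frac\lambda8\ge\frac\lambda7 .$$

For the upper bound, fix the coins. For each message $p$, let $v_p=\mathbb E_Q[\psi(p,Q)\,u]$. For any unit vector $\theta$,
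$$\langle v_p,\theta\rangle\le\big(\mathbb E\langle u,\theta\rangle^2\big)^{1/2}=\lambda/\sqrt D,$$
so $\|v_p\|\le\lambda/\sqrt D$. Since $\cosh y\le e^{y^2/2}$, it follows that $\mathbb E_z\,e^{t\langle v_p,z\rangle}\le e^{t^2\lambda^2/(2D)}$ for every $t>0$. By the independence of $Q$ and $z$, and by Jensen's inequality,
$$\mathbb E_{z,Q}[\psi X]=\mathbb E_z\langle v_{\Pi(z)},z\rangle\le\frac1t\ln\sum_p\mathbb E_z\,e^{t\langle v_p,z\rangle}\le\frac{b\ln2}t+\frac{t\lambda^2}{2D}.$$
The infimum over $t$ is $\lambda\sqrt{2b\ln2/D}$.

Averaging over the coins and comparing the two bounds, we obtain $b\ge D/(98\ln2)\ge D/68$. ∎
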